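# BLOCK SIGNSGD AT THE MINIMAX RATE OF EVERY SCHEDULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We introduce **WaitSignSGD**, a sign-based block method that is optimal for every prescribed order of block queries. On an $L$-smooth function of $d$ variables with initial gap $\Delta$, its expected error in the alignment norm is at most $\sqrt{2\Delta Ld/\mathcal K}$, where $\mathcal K$ is computed from the schedule by a backward recursion. The guarantee covers majority vote and needs neither bounded update intervals nor equal blocks. For each schedule, once the blocks are large enough, no randomized method improves on it by more than a universal constant, even with exact block gradients and function values. When update intervals are bounded by $B$, the result improves the rate stated for ABSignSGD by a factor of at least $\sqrt B$. We also show that this earlier statement fails under its own assumptions.

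## 1 INTRODUCTION

Block-wise optimizers fine-tune large models by computing one block of the gradient per iteration (Luo et al., 2024). ABSignSGD (Anonymous, 2026) combines this idea with SignSGD (Bernstein et al., 2018) and lets the blocks come in any order. Its main theorem (Theorem 3.4 there) concerns $N$ equal blocks, each selected at least once in every $B$ iterations. With $\Delta=f(x^0)-f^*$, it states that

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^{kB})\|_{\mathcal N}\le\frac{\Delta}{\alpha K}+\alpha Ld\Big(B\big(1+\tfrac1{2N}\big)-\tfrac{N+1}2\Big),\tag{1}$$

where $\alpha$ is the step size and $\|\cdot\|_{\mathcal N}$ is an $\ell_1$ norm weighted by the reliability of the signs. This bound sees a schedule only through its longest gap. We ask what accuracy a given schedule actually allows. Three lines of work bear on the question.

(i) **Sign methods.** Safaryan & Richtárik (2021) introduced the weighted norm and proved the bound $\Delta/(\alpha K)+\alpha Ld/2$ for $K$ full-vector steps. Our descent inequality builds on theirs. Tao et al. (2026) give matching upper and lower bounds for constant-step SignSGD. Neither work treats block schedules.

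(ii) **Block methods.** Cyclic rules are analyzed by Beck & Tetruashvili (2013), Sun & Hong (2015), Cai et al. (2023) and Seraghiti (2026). Randomized progressive training (Szlendak et al., 2024) and Drop-Muon (Gruntkowska et al., 2025) update a random member of a nested family of block sets. We borrow this sampling pattern, but our nested family is dictated by the schedule and changes over time.

(iii) **Optimality for a given computation pattern.** Woodworth et al. (2018), Tyurin & Richtárik (2023) and Tyurin (2024) prove lower bounds for parallel optimization with a prescribed pattern of computation. The last two match them with methods that collect information at a frozen iterate, an idea we also use. Their workers return whole gradient vectors.

Table 1 compares (1) with our results.

**Table 1:** Error after $T$ iterations with a tuned step size. In the first three rows $T=KB$ and $B\ge N$.

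| Method | Schedule | Stored signs | Error bound |
|---|---|---|---|
| ABSignSGD, as stated in (1) | interval $B$, equal blocks | $d/N$ | no better than $\sqrt{2\Delta LdB/K}$ |
| WaitSignSGD | interval $B$ | $\lceil d/N\rceil$ | $\sqrt{2\Delta LdN/(K+1)}$ |
| WaitSignSGD | interval $B$ | $d$ | $\sqrt{2\Delta Ld/(K+1)}$ |
| WaitSignSGD | any | $d$ | $\sqrt{2\Delta Ld/\mathcal K}$ |
| Every method (large blocks) | any | unlimited | at least $c\sqrt{\Delta Ld/\mathcal K}$ |

The third row alone would follow from Safaryan & Richtárik (2021) by taking one full step per window. That strategy can need order $N$ times more iterations than necessary (Section 4).

### 1.1 Contributions

(i) We define the *effective number of passes* $\mathcal K$ of a schedule and give a sign method with error $\sqrt{2\Delta Ld/\mathcal K}$.

(ii) We prove a matching lower bound for each individual schedule, against all randomized methods and with no logarithmic gap. This is the main technical result.

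(iii) We give a two-dimensional counterexample to (1). Our method attains a bound at least as strong as (1) while storing as many signs as ABSignSGD.

## 2 ALGORITHM DESIGN

### 2.1 Problem Setting

The goal is to find a nearly stationary point of $f:\mathbb R^d\to\mathbb R$. The coordinates are split into blocks $\pi_1,\dots,\pi_N$ of sizes $d_1,\dots,d_N$. A *schedule* is any fixed sequence $i_0,\dots,i_{T-1}\in[N]$. At iteration $t$, a *block method* chooses a point, using its past observations and its own randomness, and observes block $i_t$ of a gradient estimate there. It then returns a point $\hat x$ after at most $T$ iterations.

**Notation:** Put $\beta_i=d_i/d$, $\beta(S)=\sum_{i\in S}\beta_i$ and $d_{\min}=\min_i d_i$. For $0\le t\le T$, let

$$\tau_t(i)=1+\min\{t'\ge t:\ i_{t'}=i\},$$

with $\tau_t(i)=T+1$ if block $i$ does not occur again. For $u\le T$, the inequality $\tau_t(i)\le u$ means that block $i$ occurs among iterations $t,\dots,u-1$. The letters $c,C$ denote positive universal constants that may change from line to line.

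### 2.2 Proposed Method: WaitSignSGD

Suppose the iterate is frozen at time $t$ until a random time with law $q$ on $\{t+1,\dots,T+1\}$. Define

$$p_i(t,q)=\sum_{u\ge\tau_t(i)}q_u,\qquad h(t,q)=\Big(\sum_{i=1}^N\frac{\beta_i}{p_i(t,q)}\Big)^{-1},$$

with $h=0$ if some $p_i=0$. Here $p_i$ is the probability that the wait reaches block $i$. The harmonic mean $h$ is the fraction of a full sign step that the wait is worth. A longer wait raises $h$ but leaves less of the schedule.

**Definition 2.1 (Effective number of passes).** Set $\mathcal K_{T+1}=0$ and, for $t=T,\dots,0$,

$$\mathcal K_t=\max_q\Big\{h(t,q)+\sum_{u>t}q_u\mathcal K_u\Big\}.\tag{2}$$

Let $\mathcal K=\mathcal K_0$. Fix a maximizer $q^t$ and write $h_t=h(t,q^t)$ and $p_i^t=p_i(t,q^t)$.

Each step of (2) maximizes a concave function over a simplex, and it involves only the schedule and the block proportions. Algorithm 1 uses the sign vector $\sigma(x)=\operatorname{sign}(g(x))$ of a gradient estimate $g(x)$.

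**Algorithm 1** WaitSignSGD

**Require:** $x^0$; step size $\alpha$; a partition of $[d]$ into $m$ *stripes* of size at most $\lceil d/m\rceil$.

1. Set $t\leftarrow0$ and $x\leftarrow x^0$.
2. Draw one of the following outcomes: "stop" with probability $h_t/\mathcal K_t$, or $u\in\{t+1,\dots,T\}$ with probability $q^t_u\mathcal K_u/\mathcal K_t$. On "stop", return $\hat x=x$.
3. Draw a stripe $Z$ uniformly.
4. Query $x$ at iterations $t,\dots,u-1$. At the first occurrence of each block $i$, store the signs $\sigma_j$ for $j\in\pi_i\cap Z$.
5. For every stored coordinate $j\in\pi_i$, set $x_j\leftarrow x_j-\alpha(h_t/p_i^t)\sigma_j$.
6. Clear the stored signs, set $t\leftarrow u$, and go to line 2.

The probabilities in line 2 sum to one by (2). They combine random stopping (Ghadimi & Lan, 2013) with a Doob transform of the waiting laws.

#### 2.2.1 Memory and Communication

The method keeps at most $\lceil d/m\rceil$ signs and no second copy of the parameters. Taking $m=N$ matches the sign storage of ABSignSGD, and taking $m=1$ gives the optimal rate. With $n$ agents, we use the majority vote $\sigma(x)=\operatorname{sign}\big(\sum_{a=1}^n\operatorname{sign}g^a(x)\big)$. Each agent then sends at most one block of signs per iteration.

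#### 2.2.2 Practical Considerations and Limitations

The optimal waiting laws require the schedule in advance. Other laws can be used with a corresponding guarantee, and always waiting $B$ iterations requires no such knowledge (Appendix A.2). We count block queries and make no claim about running time or empirical performance. Optimality is proved for $m=1$. We do not know whether the factor $\sqrt m$ paid for smaller storage is necessary.

## 3 THEORETICAL ANALYSIS

### 3.1 Assumptions

**Assumption 3.1 (Smoothness and initial gap).** *The gradient of $f$ is $L$-Lipschitz in the Euclidean norm, and $f(x^0)-f^*\le\Delta$, where $f^*=\inf f$.*

**Assumption 3.2 (Success probabilities).** *Each query of each agent draws a fresh independent copy of $g(x)$. Whenever $\nabla_jf(x)\ne0$, we have $\rho_j(x):=\mathbb P[\operatorname{sign}g_j(x)=\operatorname{sign}\nabla_jf(x)]>1/2$.*

The next assumption is used only for comparison with (1).

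**Assumption 3.3 (Bounded interval).** *Every $B$ consecutive iterations contain every block.*

### 3.2 Convergence Results

**Definition 3.1 (Alignment norm).** Let $w_j(x)=\operatorname{sign}(\nabla_jf(x))\,\mathbb E\sigma_j(x)$ and

$$\|\nabla f(x)\|_{\mathcal N}=\sum_jw_j(x)|\nabla_jf(x)|=\langle\nabla f(x),\mathbb E\sigma(x)\rangle.$$

Suppose $\nabla_jf(x)\neq0$ and $g_j(x)\ne0$ almost surely. Then $w_j=2\rho_j-1$ for one agent. For $n$ agents, $w_j=2I(\rho_j;l,l)-1$, where $I$ is the regularized incomplete beta function and $l=\lfloor(n+1)/2\rfloor$ (Safaryan & Richtárik, 2021). These are the weights in (1), except that Anonymous (2026) prints a ceiling in $l$, which agrees for odd $n$. Zero estimates can only raise $w_j$ above these values. For exact gradients the alignment norm is the $\ell_1$ norm.

**Theorem 3.4 (Minimax rate of every schedule).** *Fix any partition and any schedule of length $T$.*

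*(a) Under Assumptions 3.1 and 3.2, Algorithm 1, with one agent or with majority vote, satisfies*

$$\mathbb E\|\nabla f(\hat x)\|_{\mathcal N}\le\frac{m\Delta}{\alpha\mathcal K}+\frac{\alpha Ld}2 .$$

*For $\alpha=\sqrt{2m\Delta/(Ld\mathcal K)}$, the right side equals $\sqrt{2m\Delta Ld/\mathcal K}$.*

*(b) Suppose $d_{\min}\ge C(T+1)^{12}$. Consider any randomized block method that receives the exact function value and the exact block gradient at each query. There is an $f$ satisfying Assumption 3.1 for which*

$$\mathbb E\|\nabla f(\hat x)\|_{\mathcal N}=\mathbb E\|\nabla f(\hat x)\|_1\ge c\sqrt{\Delta Ld/\mathcal K}.$$

Part (b) places no limit on memory or on the location of queries. Thus, for large blocks, the minimax error of every schedule is $\Theta(\sqrt{\Delta Ld/\mathcal K})$, and signs suffice to attain it. The proofs are in Appendices A and B.

The recursion has simple estimates. Let $T_i$ be the number of occurrences of block $i$, and let

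$$\mathcal H=\Big(\sum_i\frac{\beta_i}{T_i+1}\Big)^{-1}.$$

**Proposition 3.5.** *(a) Under Assumption 3.3, $\mathcal K\ge\lfloor T/B\rfloor+1$.*

*(b) If each block $i$ occurs in every $B_i$ consecutive iterations, then*

$$\mathcal K\ge\frac{T+1}{\Gamma^2},\qquad \Gamma=\sum_{k\ge0}\sqrt{2^k\,\beta(\{i:2^{k-1}<B_i\le2^k\})}.$$

*(c) For every schedule, $\mathcal K\le\mathcal H\le1+\sum_i\beta_iT_i$.*

To compare with (1), note that

$$B\big(1+\tfrac1{2N}\big)-\tfrac{N+1}2=\tfrac B2+\tfrac{(B-N)(N+1)}{2N}\ge\tfrac B2 .$$

The right side of (1) is therefore at least $\sqrt{2\Delta LdB/K}$ for every $\alpha$. For $T=KB$, Theorem 3.4(a) and Proposition 3.5(a) give $\sqrt{2m\Delta Ld/(K+1)}$. This is smaller by a factor of at least $\sqrt{B/m}$.

The next result explains why we change the algorithm.

**Proposition 3.6 (Failure of (1)).** *Let $d=N=B=2$ and $f(x)=\|x\|_2^2/2$. For every $\alpha>0$ and $K\ge1$, there are a starting point with $f(x^0)\le1$ and an unbiased estimator satisfying Assumption 3.2 such that cyclic ABSignSGD has $\mathbb E\|\nabla f(x^{2k})\|_{\mathcal N}\ge1/2$ for all $k\le K$.*

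For $K=100$ and $\alpha=1/10$, the right side of (1) is at most $0.3$, so (1) is false. The gap is in Lemma B.4 of Anonymous (2026). It applies a triangle inequality to alignment norms at two different points, although the weights depend on the point.

Finally, noise gives a lower bound with no condition on the dimension.

**Proposition 3.7.** *Fix any partition, any schedule, and any single-agent block method. There are a convex quadratic and an estimator satisfying Assumptions 3.1 and 3.2 for which $\mathbb E\|\nabla f(\hat x)\|_{\mathcal N}\ge\frac16\sqrt{\Delta Ld/\mathcal H}$.*

Hence Theorem 3.4(a) with $m=1$ is optimal in every dimension whenever $\mathcal K$ and $\mathcal H$ are comparable. Propositions 3.6 and 3.7 are proved in Appendix C.

## 4 EXAMPLES

Take $N\ge2$ equal blocks, so that $\mathcal K\le\mathcal H\le1+T/N$. Proposition 3.5 gives the following values.

**Cyclic order.** For $T=KN$, we have $\mathcal K=K+1$.

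**Depth-biased order.** The rule of Anonymous (2026) with bias coefficient $10$ has $B\le11N$ by their equation (8). Hence $\mathcal K\ge(T+1)/(11N)$.

**One dominant block.** Repeat a period of length $B$ in which blocks $2,\dots,N$ occur once and block $1$ fills the rest. For $T=KB$, we get $K+1\le\mathcal K\le\mathcal H\le2(K+1)$. By Proposition 3.7, the third row of Table 1 is therefore optimal under Assumption 3.3 in every dimension.

**One rare block.** Select block $1$ once every $B=N^2$ iterations and cycle through the others in the remaining iterations. Then $B_i\le N$ for $i\ge2$. Thus $\Gamma\le2\sqrt{2N}$ and $\mathcal K\ge(T+1)/(8N)$.

**Table 2:** Order of the number of iterations for a small error $\varepsilon$, in units of $\Delta Ld/\varepsilon^2$.

| Schedule | Stated in (1) | One full step per window | WaitSignSGD, $m=1$ (optimal) |
|---|---|---|---|
| Cyclic or depth-biased | $N^2$ | $N$ | $N$ |
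| One dominant block | $B^2$ | $B$ | $B$ |
| One rare block | $N^4$ | $N^2$ | $N$ |

**Counts do not determine the rate.** For $N=2$ and even $T$, alternation has $\mathcal K=T/2+1$. The schedule $1,\dots,1,2,\dots,2$ with the same counts has $\mathcal K\le4$ (Appendix A.3).

## 5 CONCLUSION

For large blocks, one number determines the best accuracy that a block schedule allows, up to a universal constant. A sign method attains this accuracy by freezing its iterate for suitably distributed random times. Two questions remain open: the optimal rate with limited storage, and the smallest block size for which Theorem 3.4(b) holds.

## A CONVERGENCE PROOF

### A.1 Auxiliary Lemma

**Lemma A.1 (Dual recursion).** *Let $\mathcal G=\{\gamma\in\mathbb R_{\ge0}^N:\sum_i\sqrt{\beta_i}\gamma_i=1\}$. For $t\le T$,*

$$\mathcal K_t=\min_{\gamma\in\mathcal G}\ \max_{t<u\le T+1}\Big\{\sum_{i:\tau_t(i)\le u}\gamma_i^2+\mathcal K_u\Big\}.\tag{3}$$

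*Moreover, $\mathcal K_t$ is nonincreasing in $t$, and $1\le\mathcal K_t\le T+1-t$.*

*Proof.* By Cauchy–Schwarz, $h(t,q)=\min_{\gamma\in\mathcal G}\sum_ip_i(t,q)\gamma_i^2$. Both sides vanish if some $p_i=0$. Thus (2) reads

$$\mathcal K_t=\max_q\min_{\gamma\in\mathcal G}\sum_uq_u\Big(\sum_{i:\tau_t(i)\le u}\gamma_i^2+\mathcal K_u\Big).$$

The objective is continuous, linear in $q$ and convex in $\gamma$, and both domains are compact and convex. The minimax theorem (Sion, 1958) exchanges the two operations, which gives (3).

Monotonicity follows from (3). The bounds follow from $\mathcal K_T=1$ and $h\le1$. ∎

### A.2 Proof of Theorem 3.4(a)

Fix a time $t$ and a point $x$. For $u$ with $q_u^t>0$, let $x^{(u)}$ be the result of lines 3–5. For $u=T+1$, define $x^{(u)}$ by the same formula with a fresh sample for every block. This last point appears only in the analysis.

We claim that

$$\sum_uq_u^t\,\mathbb Ef(x^{(u)})\le f(x)-\frac{\alpha h_t}m\|\nabla f(x)\|_{\mathcal N}+\frac{\alpha^2Ld\,h_t}{2m}.\tag{4}$$

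This is trivial if $h_t=0$. Otherwise, draw $u$ from $q^t$. A coordinate $j\in\pi_i$ is stored with probability $p_i^t/m$, independently of its sign. Therefore

$$\mathbb E[x^{(u)}-x]=-\frac{\alpha h_t}m\mathbb E\sigma(x),\qquad \mathbb E\|x^{(u)}-x\|_2^2\le\frac{\alpha^2h_t^2}m\sum_i\frac{d_i}{p_i^t}=\frac{\alpha^2h_td}m .$$

Smoothness gives (4).

Let $E_t(x)$ be the expected alignment norm of the output when the algorithm is started at $(t,x)$, and put $E_{T+1}=0$. We prove by backward induction that

$$\mathcal K_tE_t(x)\le\frac m\alpha\big(f(x)-f^*\big)+\frac{\alpha Ld}2\mathcal K_t .\tag{5}$$

For $t=T+1$, this says $f(x)\ge f^*$. For $t\le T$, line 2 and the induction hypothesis give

$$\begin{aligned}\mathcal K_tE_t(x)&=h_t\|\nabla f(x)\|_{\mathcal N}+\sum_uq_u^t\,\mathcal K_u\,\mathbb EE_u(x^{(u)})\\&\le h_t\|\nabla f(x)\|_{\mathcal N}+\frac m\alpha\sum_uq_u^t\big(\mathbb Ef(x^{(u)})-f^*\big)+\frac{\alpha Ld}2\sum_uq^t_u\mathcal K_u .\end{aligned}$$

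Insert (4). The gradient terms cancel, and $h_t+\sum_uq_u^t\mathcal K_u=\mathcal K_t$ yields (5). Taking $t=0$ proves the theorem. ∎

The proof does not use maximality in (2). It applies to any waiting laws, with $\mathcal K_t$ replaced by the values those laws give in the recursion. Under Assumption 3.3, waiting until $\min(t+B,T+1)$ gives $p_i^t=h_t=1$ whatever the order. With this law the blocks may also be selected adaptively, since the first query of each block in a window is still a fresh sample at $x$.

### A.3 Proof of Proposition 3.5

(a) The law just described gives $\mathcal K_t\ge1+\mathcal K_{\min(t+B,T+1)}$. Iterate this inequality.

(b) Let $b_k=\beta(\{i:2^{k-1}<B_i\le2^k\})$ and $\Lambda=\sum_k\sqrt{b_k2^{-k}}$. Let $W=2^k$ with probability $\sqrt{b_k2^{-k}}/\Lambda$, so that $\mathbb EW=\Gamma/\Lambda$. Wait until $\min(t+W,T+1)$. A block of class $k$ has $p_i\ge\mathbb P(W=2^k)$, and hence $h\ge1/(\Lambda\Gamma)$. Backward induction gives

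$$\mathcal K_t\ge\frac1{\Lambda\Gamma}+\frac{T+1-t-\mathbb EW}{\Gamma^2}=\frac{T+1-t}{\Gamma^2}.$$

(c) Take $\gamma_i=\mathcal H\sqrt{\beta_i}/(T_i+1)$, so that $\gamma\in\mathcal G$. Put $Y_{T+1}=0$ and

$$Y_t=\sum_i\gamma_i^2\big(1+\#\{t'\ge t:i_{t'}=i\}\big)\qquad(t\le T).$$

For $u>t$ we have $Y_t-Y_u\ge\sum_{i:\tau_t(i)\le u}\gamma_i^2$. By (3) and induction, $\mathcal K_t\le Y_t$. Finally $Y_0=\mathcal H$, and a harmonic mean is at most the arithmetic mean. ∎

For the schedule $1,\dots,1,2,\dots,2$ of Section 4, use $\gamma=(\sqrt2,0)$ in (3) for $t\ge T/2$. Induction gives $\mathcal K_t\le2$ there. Using $\gamma=(0,\sqrt2)$ for $t<T/2$ then gives $\mathcal K_t\le4$.

## B PROOF OF THE LOWER BOUND

We follow the established plan of building a function that reveals its variables gradually, embedding it along random directions, and compressing large queries (Woodworth & Srebro, 2016; Carmon et al., 2020). The new part is the function, which is built from the dual recursion (3).

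It places gradient on hidden directions, called *decoys*, supported on blocks that the schedule will not visit soon. Moving a decoy forces later decoys to switch on. Decoys of many sizes must be active together, so we make them share one budget of function decrease. This sharing avoids a logarithmic loss.

### B.1 From the Schedule to Decoys

Put $P_t=400(\mathcal K-\mathcal K_t)$ and $M=P_{T+1}=400\mathcal K$. The sequence $P_t$ is nondecreasing, and $M\le400(T+1)$. A *scale* is a number $r\in\{1,2,4,\dots\}$. For $t\le T$, let $a_r(t)=\lfloor P_t/r\rfloor$ and

$$S_r(t)=\{i:\ (a_r(t)+4)r\le P_{\tau_t(i)}<(a_r(t)+11)r\}.$$

**Lemma B.1.** *For every $t\le T$:*

*(a) Each block belongs to $S_r(t)$ for at most two scales.*

*(b) If $t\le t'\le T$ and $a_r(t)=a_r(t')$, then $S_r(t)\subseteq S_r(t')$.*

*(c) The sum of $\sqrt{r\beta(S_r(t))}$ over the scales with $\beta(S_r(t))\ge r^{-2}$ is at least $\sqrt2$.*

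*Proof.* Write $\lambda_i=P_{\tau_t(i)}-P_t$.

(a) If $i\in S_r(t)$, then $3r<\lambda_i<11r$. At most two powers of two satisfy this, because $11/3<4$.

(b) If $i\in S_r(t)$, then $P_{\tau_t(i)}>P_{t'}$. Hence $\tau_t(i)>t'$, and so $\tau_{t'}(i)=\tau_t(i)$.

(c) Let $\gamma$ attain the minimum in (3). Let $S$ be a nonempty set of blocks, all with $\lambda_i\le\lambda$. Taking $u=\max_{i\in S}\tau_t(i)$ in (3) gives $\sum_{i\in S}\gamma_i^2\le\lambda/400$. By Cauchy–Schwarz,

$$20\sum_{i\in S}\sqrt{\beta_i}\gamma_i\le\sqrt{\lambda\beta(S)}.$$

A block with $\lambda_i\ge5$ belongs to $S_r(t)$ for the scale with $5r\le\lambda_i<10r$. Since $\gamma\in\mathcal G$, we obtain

$$20\le\sqrt5+\sqrt{11}\sum_r\sqrt{r\beta(S_r(t))}.$$

The sum over all scales thus exceeds $5$. The omitted scales contribute at most $\sum_rr^{-1/2}<3.5$. ∎

For each pair $(r,a)$, called a *group*, go through the times $t\le T$ with $a_r(t)=a$ in increasing order. Create a decoy with support $S_r(t)$ whenever $\beta(S_r(t))$ is at least $r^{-2}$ and at least twice the $\beta$-mass of every earlier support in the group. A decoy $v$ created at time $t$ has:

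- scale $r_v=r$, birth time $b_v=t$ and support $S_v=S_r(t)$;
- exposure time $e_v=\min_{i\in S_v}\tau_t(i)$, which exceeds $b_v$;
- a window $W_v=\{(a+3)r,\dots,(a+4)r-1\}$ of $r$ integers, called *cells*.

These definitions give

$$\ell-4r_v<P_{b_v}\quad\text{and}\quad \ell<P_{e_v}\le M\qquad(\ell\in W_v).\tag{6}$$

A group of scale $2^k$ has at most $2k+1$ decoys, and at most $M2^{-k}$ such groups are nonempty. Number the decoys $1,\dots,V$ in order of birth, breaking ties arbitrarily. Then $r_v\le M$ and

$$V\le\sum_vr_v^{3/4}\le M\sum_{k\ge0}(2k+1)2^{-k/4}\le CM.\tag{7}$$

Call $v$ *current at $t$* if it is the last decoy of the group $(r_v,a_{r_v}(t))$ born by time $t$. In that case $S_v\subseteq S_{r_v}(t)$ by Lemma B.1(b), and

$$\ell>P_t+2r_v\qquad(\ell\in W_v).\tag{8}$$

If $\beta(S_r(t))\ge r^{-2}$, the creation rule ensures a current decoy of scale $r$ with $\beta(S_v)\ge\beta(S_r(t))/2$. By Lemma B.1, each block lies in at most two current supports, and

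$$\sum_{v\text{ current at }t}\sqrt{r_v\beta(S_v)}\ge1 .\tag{9}$$

Taking $t=0$ shows that $b_1=0$.

### B.2 The Hard Function

Each decoy has a *switch* variable $s_v$ and a variable $z_v$. Write $y=(s,z)\in\mathbb R^{2V}$. Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

**The shared part.** Put

$$\theta_v=\psi\big((s_v-3)/r_v^{3/4}\big),\qquad \varphi_v=\tanh(z_v/\sqrt{r_v}).$$

Let $D_\ell=\{v:\ell\in W_v\}$. Write $v'\succ v$ if $r_{v'}<r_v$, or if $r_{v'}=r_v$ and $b_{v'}>b_v$. The set $D_\ell$ meets at most one group of each scale, so $\succ$ orders it totally. Define

$$\mu_{\ell,v}=\theta_v\prod_{v'\in D_\ell,\ v'\succ v}(1-\theta_{v'}),\qquad R_\ell=\sum_{v\in D_\ell}\mu_{\ell,v}\varphi_v,\qquad R=\sum_\ell R_\ell .$$

For each $\ell$, the coefficients $\mu_{\ell,v}$ are nonnegative and sum to at most one. Also

$$\frac{\partial R_\ell}{\partial\theta_v}=(\varphi_v-R_\ell^{\prec v})\prod_{v'\in D_\ell,\ v'\succ v}(1-\theta_{v'}),\tag{10}$$

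where $R_\ell^{\prec v}$ is the expression $R_\ell$ formed from the decoys $v'\prec v$ alone.

**The forcing part.** Let $\nu(v)$ be the largest index whose birth time is at most $e_v$. Draw the following arrows between variables:

- $s_{v+1}\to s_v$ for every $v<V$;
- $s_v\to s_{v+1}$ if $b_v=b_{v+1}$;
- $z_v\to s_{\nu(v)}$ for every $v$.

Each variable has at most two outgoing arrows. For real $\xi$, put $\zeta(\xi)=\psi(|\xi|-1)^2$ and $\tilde\zeta(\xi)=\operatorname{sign}(\xi)\zeta(\xi)$, so that $\tilde\zeta'=|\zeta'|$. Define $\Phi$ and $G_v$ by $\Phi(0)=G_v(0)=0$ and

$$\Phi'(\xi)=\psi(3-|\xi|),\qquad G_v'(\xi)=\psi(|\xi|-1)\,\psi(4+r_v^{3/4}-\xi).$$

Thus $|\Phi|\le3$ and $\Phi'=1$ on $[-2,2]$. Also $G_v'=0$ on $[-1,1]$, and $G_v'=1$ on $(-\infty,-2]\cup[2,3+r_v^{3/4}]$. Set

$$A_1=1,\qquad A_v=\psi\Big(\sum_{\xi\to s_v}\zeta(\xi)\Big)\quad(v\ge2),$$

where the sum runs over the variables with an arrow to $s_v$. Finally, let

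$$Q=\sum_v\Big[A_v\Phi(s_v)+G_v(s_v)+6\|\psi'\|_\infty\big(\tilde\zeta(s_v)+\tilde\zeta(z_v)\big)\Big],\qquad F=Q+\frac{R}{8\|\psi'\|_\infty}.$$

An outgoing arrow of a variable $\xi$ contributes at most $3\|\psi'\|_\infty|\zeta'(\xi)|$ in absolute value to $\partial_\xi Q$. The $\tilde\zeta$ terms dominate these contributions, so

$$\partial_{s_v}Q\ge A_v\Phi'(s_v)+G_v'(s_v)\ge0,\qquad\partial_{z_v}Q\ge0.\tag{11}$$

**Lemma B.2.** *We have $F(0)=0$, and for every $y$,*

$$F(y)\le CM,\qquad\|\nabla^2F(y)\|_{\rm op}\le C,\qquad\|\nabla F(y)\|_1\le CM^2,\qquad\langle\nabla F(y),y\rangle\le CM^2 .$$

*Proof.* *Values.* Every term vanishes at $0$. By (6) there are at most $M+1$ cells, and $|R_\ell|\le1$. Also $G_v\le4+r_v^{3/4}$. Hence (7) gives $F\le CM$.

*Hessian of $Q$.* We have $(\zeta')^2\le C\zeta$, and the derivatives of $\psi$ vanish outside $[0,1]$. So wherever a derivative of $A_v$ is nonzero, $\sum_{\xi\to s_v}\zeta'(\xi)^2\le C$. The chain rule gives $\|\nabla A_v\|_2\le C$ and $\|\nabla^2A_v\|_{\rm op}\le C$, whatever the number of incoming arrows. Each variable occurs in at most three terms $A_v\Phi(s_v)$. The remaining terms are univariate with bounded second derivatives. Hence $\|\nabla^2Q\|_{\rm op}\le C$.

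*Hessian of $R$.* Use dots for derivatives along a line with direction $(\dot s,\dot z)$, and put

$$\epsilon_\ell^2=\sum_{v\in D_\ell}\frac{\dot s_v^2+\dot z_v^2}{r_v}.$$

Note that $\sum_{v\in D_\ell}r_v^{-1/2}\le\sum_k(2k+1)2^{-k/2}\le C$. With sums and maxima over $D_\ell$, Cauchy–Schwarz gives the first of the following bounds, and the others are immediate:

$$\sum|\dot\theta_v|\le C\epsilon_\ell,\qquad\sum|\ddot\theta_v|\le C\epsilon_\ell^2,\qquad\max|\dot\varphi_v|\le\epsilon_\ell,\qquad\max|\ddot\varphi_v|\le C\epsilon_\ell^2 .$$

The vector $\mu_\ell=(\mu_{\ell,v})_v$ is affine in each $\theta_v$ and has $\ell_1$ norm at most $1$ on the unit cube. Its first and second partial derivatives in $\theta$ therefore have $\ell_1$ norms at most $2$ and $4$. It follows that $\|\dot\mu_\ell\|_1\le C\epsilon_\ell$ and $\|\ddot\mu_\ell\|_1\le C\epsilon_\ell^2$. Thus $|\ddot R_\ell|\le C\epsilon_\ell^2$. Since $|W_v|=r_v$, we have $\sum_\ell\epsilon_\ell^2=\|(\dot s,\dot z)\|_2^2$, which proves the bound.

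*Gradient.* The partial derivatives of $Q$ are bounded by $C$. By (10), $|\partial_{s_v}R|\le Cr_v^{1/4}$, and directly $|\partial_{z_v}R|\le\sqrt{r_v}$. Summing with (7) bounds $\|\nabla F\|_1$.

For the last inequality, $s_v\partial_{s_v}F\le0$ when $s_v\le0$, by (11). This product vanishes when $s_v\ge4+r_v^{3/4}$ and is at most $Cr_v$ in between. Also $\partial_{z_v}Q=0$ for $|z_v|\ge2$, and $|z_v\partial_{z_v}R|\le r_v$ because $|\xi|\operatorname{sech}^2\xi\le1$. The total is at most $C\sum_vr_v\le CM^2$. ∎

Give $s_v$ the *release time* $b_v$ and give $z_v$ the release time $e_v$. Call $y$ *quiet at $t$* if every variable with release time greater than $t$ has absolute value at most $1$.

**Lemma B.3.** *If $y$ is quiet at $t$ and $b_v>t$, then $\partial_{s_v}F(y)=\partial_{z_v}F(y)=0$.*

*Proof.* Here $v\ne1$. Every variable with an arrow to $s_v$ has release time at least $b_v$, so $A_v=0$. Since $|s_v|,|z_v|\le1$, the derivatives of $\zeta$ and $\tilde\zeta$ vanish at both variables, and $G_v'(s_v)=0$. Finally, $\theta_v$ vanishes near $y$, so locally $R$ depends on neither variable. ∎

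**Lemma B.4.** *If $y$ is quiet at $T$, then at least one of the following holds:*

1. *$\partial_{s_v}F(y)\ge1/2$ for some $v$.*
2. *There is $t\le T$ such that $\partial_{z_v}F(y)\ge c\sqrt{r_v}$ for every $v$ current at $t$.*

*Proof.* Assume the first alternative fails. Call $v$ *started* if $s_v>3$.

*Step 1: $A_v=1$ implies that $v$ is started.* If $s_v\le3$, then $\partial_{s_v}R=0$ and $\Phi'(s_v)+G_v'(s_v)\ge1$. With $A_v=1$, (11) would give $\partial_{s_v}F\ge1$.

*Step 2: choice of $t$.* By Step 1, decoy $1$ is started. So is every decoy whose switch receives an arrow from a variable of absolute value at least $2$. The arrows between switches now show that if $v$ is started, then so is every $v'$ with $b_{v'}\le b_v$.

Let $t$ be the largest element of

$$\{b_v:\ v\text{ started}\}\cup\{e_v:\ |z_v|\ge2\}.$$

Then $t\le T$, because $y$ is quiet at $T$. Using also the arrows $z_v\to s_{\nu(v)}$, we obtain

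$$v\text{ is started}\iff b_v\le t,\qquad\qquad e_v>t\implies|z_v|<2.\tag{12}$$

Fix $v$ current at $t$ and write $r=r_v$.

*Step 3: $\theta_v=1$.* Let $\ell\in W_v$ and $v'\in D_\ell$. By (6) and (8), $P_{e_{v'}}>\ell>P_t$. Hence $e_{v'}>t$ and $|z_{v'}|<2$. If $v'=v$ or $v'\prec v$, then $r_{v'}\ge r$, so $|\varphi_{v'}|\le2/\sqrt r$. By (10),

$$|\partial_{s_v}R|\le r\cdot\frac{\|\psi'\|_\infty}{r^{3/4}}\cdot\frac4{\sqrt r}\le4\|\psi'\|_\infty .$$

If $\theta_v<1$, then $3<s_v<3+r^{3/4}$ and $G_v'(s_v)=1$. This gives $\partial_{s_v}F\ge1-1/2$, contrary to our assumption.

*Step 4: $\mu_{\ell,v}=1$ for every $\ell\in W_v$.* Let $v'\in D_\ell$ with $v'\succ v$. If $r_{v'}=r$, then $v'$ is a later decoy of the same group, so $b_{v'}>t$. If $r_{v'}\le r/2$, then (6) and (8) give $P_{b_{v'}}>\ell-2r>P_t$, so again $b_{v'}>t$. In both cases $\theta_{v'}=0$ by (12).

Consequently $\partial_{z_v}R=\sqrt r\operatorname{sech}^2(z_v/\sqrt r)\ge\sqrt r\operatorname{sech}^2(2)$. Together with (11), this proves the second alternative. ∎

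### B.3 Random Embedding

Assume from now on that $d_{\min}\ge C(T+1)^{12}$ with $C$ sufficiently large. Let $U\in\mathbb R^{d\times2V}$ have independent columns $U_k$, one for each variable $y_k$. The column of $s_v$ is supported on all coordinates, and the column of $z_v$ is supported on the blocks in $S_v$. On its support, of size $n_k\ge d_{\min}$, the column $U_k$ has independent $N(0,1/n_k)$ entries.

Call $U$ *good* if, for all $j$ and all $k\ne k'$,

$$\|U\|_{\rm op}\le2,\qquad|U_{jk}|\le d_{\min}^{-1/4},\qquad\|U_k\|_1\ge\tfrac12\sqrt{n_k},\qquad|\langle\operatorname{sign}U_k,U_{k'}\rangle|\le d_{\min}^{1/4}.$$

The four conditions are controlled, in order, by the following moments:

- $\mathbb E\|U^\top U-I\|_F^2\le8V^2/d_{\min}$;
- $\mathbb E\sum_jU_{jk}^8=105/n_k^3$;
- $\|U_k\|_1$ has mean $\sqrt{2n_k/\pi}$ and variance at most $1$;
- $\mathbb E\langle\operatorname{sign}U_k,U_{k'}\rangle^2\le1$.

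By Markov's inequality and a union bound, $U$ fails to be good with probability at most $CV^2/\sqrt{d_{\min}}\le1/4$.

Let $\eta=(18V(T+1))^{-1/2}$, so that $\eta\ge c/(T+1)$. Let $\chi$ be the odd function with $\chi'(\xi)=\min\{1,(2-|\xi|/\eta)_+\}$. It is the identity on $[-\eta,\eta]$, and $|\chi|\le3\eta/2$. Applying $\chi$ coordinatewise, define

$$y(x)=U^\top\chi(x),\qquad f_U(x)=\tfrac12\sum_j(|x_j|-\eta)_+^2-F(y(x)).$$

With $\omega=U\nabla F(y(x))$, the gradient is

$$\nabla_jf_U(x)=\operatorname{sign}(x_j)(|x_j|-\eta)_+-\chi'(x_j)\,\omega_j.\tag{13}$$

**Lemma B.5.** *There is a universal constant $C_1$ such that, for good $U$, the function $f_U$ is $C_1$-smooth and $f_U(0)-\inf f_U\le C_1M$. Moreover, $\|\nabla f_U(x)\|_1\ge c\sqrt d$ whenever $y(x)$ is quiet at $T$.*

*Proof.* The bound on the gap follows from Lemma B.2. The same lemma shows that $\omega$ is a $C$-Lipschitz function of $x$ and that $|\omega_j|\le CM^2d_{\min}^{-1/4}\le\eta$. Since $\chi'$ is bounded by $1$ and is $(1/\eta)$-Lipschitz, (13) is $C$-Lipschitz.

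We next show that

$$|\nabla_jf_U(x)|\ge\tfrac25\big(|\omega_j|-\omega_j\chi(x_j)/\eta\big).\tag{14}$$

If $|x_j|>\eta$ and $x_j\omega_j>0$, the right side is nonpositive. In all other cases,

$$|\nabla_jf_U(x)|=(|x_j|-\eta)_++\chi'(x_j)|\omega_j|\ge|\omega_j|,$$

because $1-\chi'(x_j)\le(|x_j|-\eta)_+/\eta$ and $|\omega_j|\le\eta$. The right side of (14) never exceeds $|\omega_j|$, so (14) holds.

Sum (14) over $j$ and use $\langle\omega,\chi(x)\rangle=\langle\nabla F(y),y\rangle\le CM^2$. This gives

$$\|\nabla f_U(x)\|_1\ge\tfrac25\|\omega\|_1-C(T+1)^3 .\tag{15}$$

For every $k$ with $\partial_kF\ge0$, goodness gives

$$\langle\operatorname{sign}U_k,\omega\rangle\ge\tfrac12\sqrt{n_k}\,\partial_kF-CM^2d_{\min}^{1/4}.\tag{16}$$

In the first alternative of Lemma B.4, apply (16) to the column of $s_v$, for which $n_k=d$. In the second, sum (16) over the columns of the current variables $z_v$, for which $n_k=d\beta(S_v)$. The sum of their sign vectors has entries of size at most $2$, and (9) bounds the main terms from below. In both cases,

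$$\|\omega\|_1\ge c\sqrt d-C(T+1)^3d_{\min}^{1/4}.$$

The condition on $d_{\min}$ absorbs this error term and the one in (15). ∎

### B.4 Proof of Theorem 3.4(b)

We may assume $x^0=0$. First run the method on $f_U$, with its internal randomness fixed. Denote its queries by $\bar x^0,\dots,\bar x^{T-1}$ and its output by $\bar x^T$. Put $y^t=y(\bar x^t)$.

Consider a modified oracle. At iteration $t$, it returns $f_U(\bar x^t)$ and block $i_t$ of (13), but it omits from $\omega$ both columns of every decoy with $b_v>t$.

If $b_v\le t$ and $i_t\in S_v$, then $e_v\le t+1$. The modified answer is therefore determined by $\bar x^t$, by $y^t$, and by the columns with release time at most $t+1$. By induction, in the modified run, $\bar x^t$ is a function of $y^0,\dots,y^{t-1}$ and the columns with release time at most $t$.

Fix a column $U_k$ with release time $t_k\ge1$, and condition on all other columns. For $t<t_k$, the point $\bar x^t$ depends on $U_k$ only through the numbers $\langle U_k,\chi(\bar x^{t'})\rangle$ with $t'<t$. Apply Gram–Schmidt to the restrictions of $\chi(\bar x^0),\dots,\chi(\bar x^{t_k-1})$ to the support of $U_k$. When a vector depends linearly on its predecessors, add an orthogonal unit vector by a fixed rule.

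This produces $t_k\le T+1$ orthonormal vectors $o_t$. Each is determined by the inner products of $U_k$ with the preceding ones. By Gaussian conditioning, each $\langle U_k,o_t\rangle$ has law $N(0,1/n_k)$. Each restricted vector lies in the span of the $o_t$ and has squared norm at most $\frac94\eta^2n_k$. Hence

$$\mathbb E\max_{t<t_k}(y_k^t)^2\le\tfrac94\eta^2n_k\,\mathbb E\sum_{t<t_k}\langle U_k,o_t\rangle^2\le\tfrac94\eta^2(T+1)=\frac1{8V}.$$

Apply Markov's inequality and a union bound over the $2V$ columns. With probability at least $3/4$, the vector $y^t$ is quiet at $t$ for every $t\le T$. On this event, Lemma B.3 shows that all omitted terms are zero. By induction, the modified run then coincides with the true run.

So with probability at least $1/2$, the matrix $U$ is good and the true output gives a vector $y^T$ that is quiet at $T$. This holds for every value of the method's randomness. By Fubini's theorem, there is a fixed good $U$ for which $y^T$ is quiet at $T$ with probability at least $1/2$ over that randomness. Lemma B.5 gives

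$$\mathbb E\|\nabla f_U(\hat x)\|_1\ge c\sqrt d.$$

Finally, put $\lambda=\sqrt{\Delta/(LM)}$ and $f(x)=(L\lambda^2/C_1)f_U(x/\lambda)$. For good $U$, this function satisfies Assumption 3.1. The rescaling does not depend on $U$, so a method for $f$ induces a method for $f_U$. The bound just proved yields a good $U$ with

$$\mathbb E\|\nabla f(\hat x)\|_1\ge\frac{L\lambda}{C_1}\,c\sqrt d=\frac{c}{20C_1}\sqrt{\frac{\Delta Ld}{\mathcal K}}.\qquad∎$$

## C THE ROLE OF SIGN NOISE

### C.1 Proof of Proposition 3.6

ABSignSGD subtracts $\alpha\operatorname{sign}g_{i_t}(x^t)$ from the selected coordinate. Use the order $1,2,1,2,\dots$ and start at $x^0=(a,a)$, where $a\in(3/4,1)\setminus\alpha\mathbb Z$. Let $\delta=\min\{1/4,1/(8\alpha K)\}$ and

$$O=\{x^0+\alpha(k,l):\ k,l\in\mathbb Z,\ k+l\text{ odd}\}.$$

Outside $O$, set $g(x)=x$. On $O$, set $g(x)=(x_1,\xi x_2)$, where $\xi=-1$ with probability $1/2-\delta$ and $\xi=(3-2\delta)/(1+2\delta)$ otherwise. Then $\mathbb E\xi=1$, and every sign is correct with probability at least $1/2+\delta$.

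No iterate has a zero coordinate, so each step changes one coordinate by $\pm\alpha$. Hence $x^t\in O$ exactly when $t$ is odd. The second coordinate is always updated from a point of $O$, so each of its updates lowers its mean by at most $2\delta\alpha$. At even times both weights equal $1$. For $k\le K$,

$$\mathbb E\|\nabla f(x^{2k})\|_{\mathcal N}\ge\mathbb Ex_2^{2k}\ge a-2\delta\alpha K\ge\tfrac12.\qquad∎$$

### C.2 Proof of Proposition 3.7

We use Assouad's method (see Tsybakov, 2009), with $x^0=0$. For $j\in\pi_i$, put $w_j=1/(4\sqrt{T_i+1})$, so that $\sum_jw_j^2=d/(16\mathcal H)$. Choose $\lambda>0$ with $\frac L2\lambda^2\sum_jw_j^2=\Delta$. For $\epsilon\in\{\pm1\}^d$, let

$$f_\epsilon(x)=\frac L2\sum_j(x_j-\epsilon_j\lambda w_j)^2 .$$

Let the $g_j(x)\in\{\pm1\}$ be independent with means $w_j\operatorname{sign}\nabla_jf_\epsilon(x)$. Assumptions 3.1 and 3.2 hold, and

$$\|\nabla f_\epsilon(x)\|_{\mathcal N}=L\sum_jw_j|x_j-\epsilon_j\lambda w_j| .$$

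Flipping $\epsilon_j$ changes only the law of $g_j$, which is observed at most $T_i$ times. Each observation contributes at most $4w_j^2/(1-w_j^2)\le5w_j^2$ to the Kullback–Leibler divergence, by comparison with the $\chi^2$ divergence. The two laws of the whole run therefore have divergence at most $5/16$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Since $|\xi-\lambda w_j|+|\xi+\lambda w_j|\ge2\lambda w_j$ for every real $\xi$, averaging over uniform $\epsilon$ gives $\mathbb E|\hat x_j-\epsilon_j\lambda w_j|\ge\lambda w_j/2$. Hence some $\epsilon$ satisfies

$$\mathbb E\|\nabla f_\epsilon(\hat x)\|_{\mathcal N}\ge\frac{L\lambda}2\sum_jw_j^2=\frac{\sqrt2}8\sqrt{\frac{\Delta Ld}{\mathcal H}}\ge\frac16\sqrt{\frac{\Delta Ld}{\mathcal H}}.\qquad∎$$
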